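# Mobility Edges and an Arcsine Law for Transport in the Non-Homogeneous Hierarchical Anderson Model with Periodic Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hierarchical Anderson model when the eigenvalues of the Laplacian form a non-constant periodic sequence, so that the couplings change sign and are not summable. The potentials are independent, with densities that depend periodically on the hierarchical distance to the origin. The densities are dominated by a multiple of a Cauchy density and are locally bounded below on a common supporting interval. We show that one continuous function $\alpha(E)<1$ governs the spectrum and the transport, the latter averaged over time and disorder. Where $\alpha<0$ the spectrum is pure point. Where $\alpha>0$ it is singular continuous with local Hausdorff dimension $\alpha(E)$, and the particle travels a distance $T^{1+o(1)}$ in time $T$. Where $\alpha=0$ it travels a distance $T^\theta$ with $\theta$ distributed by the arcsine law. Identically distributed potentials have $\alpha\equiv0$. For the binary model with alternating couplings and Cauchy potentials of two alternating widths, we compute $\alpha$ and find a mobility edge whenever the widths differ.

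## I. Introduction

The hierarchical Anderson model is the random operator
$$H=\Delta+V,\qquad \Delta=\sum_{r\ge1}p_r\Pi_r$$
on $\ell^2(\{0,1,2,\dots\})$. Here $\Pi_r$ averages over consecutive blocks of $n^r$ sites, and $V$ is diagonal with independent entries. The model goes back to Bovier [2] and Molchanov [14]. For i.i.d. potentials with a bounded density, Kritchevski [9, 10] proved localization in spectral dimension below 4 and Poisson statistics below 1. Von Soosten and Warzel [18, 19] extended localization to every finite spectral dimension, and showed that summable couplings never produce absolutely continuous spectrum. Littin [11] let the law of the potential vary with the site. He obtained Poisson statistics under a condition that weighs the decay of the couplings against the strength of the disorder.

These results all lie on the localized side. One may ask whether non-homogeneous disorder can instead tip the balance towards delocalization. We study this for borderline couplings, of which the basic example is $p_r=(-1)^{r-1}$. That example is due to Monthus and Garel [15]. For i.i.d. potentials they found that Cauchy laws are fixed points of the renormalization, observed numerically that these attract the uniform law, and derived the typical exponent of the eigenfunctions.

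We take periodic couplings with zero sum over a period, and a disorder whose law is periodic in the hierarchical distance to the origin. Under Hypothesis (H) below, we construct a function $\alpha(E)<1$ and prove the following (Theorems V.1 and V.2). Transport is averaged over time and disorder.

| Energies | Spectral measures | Distance at time $T$ |
|---|---|---|
| $\alpha<0$ | pure point | $T^{o(1)}$ |
| $\alpha=0$ | singular continuous, dimension $0$ | $T^\theta$, with $\theta$ arcsine distributed |
| $\alpha>0$ | singular continuous, dimension $\alpha(E)$ | $T^{1+o(1)}$ |

The reason is that the logarithm of the mass of a generalized eigenfunction, followed from one scale to the next, behaves like a random walk with drift $\alpha\ln n$. The particle sits at the scale where this walk is largest, among the scales it has had time to resolve. For i.i.d. potentials the drift vanishes at every energy. In the example of Section VI, an arbitrarily weak inhomogeneity creates drifts of both signs.

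Transitions between point and singular continuous spectrum are known for decaying potentials on the line [3, 8] and for antitrees [16]. Here the disorder does not decay. We borrow several ideas. The use of Cauchy laws is due to Lloyd [12], and their general appearance in spectral problems is explained in [1]. Hyperbolic contraction on trees is used in [4]. The change of measure in Proposition IV.1 is modelled on the spine method [13]. The passage from generalized eigenfunctions to dynamics follows Kiselev and Last [7].

Section II describes the model and treats an introductory example. Section III proves convergence to the Cauchy law, and Section IV determines the growth of the generalized eigenfunctions. Section V contains the two main theorems, and Section VI applies them.

## II. Model Description

Let $\mathbb X=\{0,1,2,\dots\}$, fix $n\ge2$, and set
$$d(x,y)=\min\{r\ge0:\lfloor x/n^r\rfloor=\lfloor y/n^r\rfloor\}.$$
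A ball of radius $r$ has $n^r$ sites and is the union of $n$ balls of radius $r-1$, its children. Let $\Pi_r$ replace a function by its mean on each ball of radius $r$. Given a bounded real sequence $\lambda_r$ with $\lambda_0=0$, put $p_r=\lambda_r-\lambda_{r-1}$ and
$$\Delta=\sum_{r\ge0}\lambda_r(\Pi_r-\Pi_{r+1})=\sum_{r\ge1}p_r\Pi_r .$$
Both series converge strongly, and $\Delta$ is bounded with eigenvalues $\lambda_r$. The variables $V_y$ are independent, and $V_y$ has density $\rho_{d(0,y)}$.

**Definition II.1.** The model satisfies *Hypothesis (H)* if:

1. the sequences $\lambda_r$ and $\rho_r$ have a common period $q$, and $\lambda_r$ is not constant;
2. $\rho_r(v)\le C/(1+v^2)$;
3. there is an open interval $I$, bounded or equal to $\mathbb R$, such that every $\rho_r$ vanishes outside $I$ and has a positive lower bound on each compact subset of $I$.

We assume (H) throughout. Uniform, Gaussian and Cauchy densities are allowed. The spectrum lies in the closure of $\mathcal I=\bigcup_r(\lambda_r+I)$, a set with finite boundary. Unless an energy has been fixed, constants $c,C$ are uniform for $E$ in compact subsets of $\mathcal I$.

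For a ball $B$ of radius $r$, let $H_B$ be the restriction of $V+\sum_{s\le r}p_s\Pi_s$ to $B$, and let
$$g_B(z)=n^{-r}\langle \mathbf 1,(H_B-z)^{-1}\mathbf 1\rangle .$$
The rank-one formula expresses $g_B$ through the children $B_1,\dots,B_n$:
$$g_B=M_r(\hat g_B),\qquad \hat g_B=\frac1n\sum_ig_{B_i},\qquad M_r(w)=\frac{w}{1+p_rw}.\tag{2.1}$$

### A. The Cauchy case

For $w\in\mathbb C^+$ let $\omega_w(t)=\pi^{-1}\operatorname{Im}w/|t-w|^2$, and write $\omega=\omega_i$. Parameters add when independent Cauchy variables are added, and $M_r$ sends $\omega_w$ to $\omega_{M_r(w)}$. So if all potentials in a ball $B$ of radius $r$ have law $\omega_{v+i\Gamma}$, then $g_B(E)$ is Cauchy with parameter
$$1/(\lambda_r-\zeta),\qquad \zeta=E-v+i\Gamma.\tag{2.2}$$

Suppose that each $\rho_r$ is Cauchy, with corresponding number $\zeta_r\in\mathbb C^+$. The set $\{y:d(0,y)=r\}$ consists of $n-1$ homogeneous balls. Hence the parameters of the balls centred at the origin obey
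$$w_r=M_r\Big(\frac{w_{r-1}+\beta_r}{n}\Big),\qquad \beta_r=\frac{n-1}{\lambda_{r-1}-\zeta_r}.\tag{2.3}$$

**Proposition II.1.** *For every $q$-periodic sequence $\zeta_r\in\mathbb C^+$, equation (2.3) has a unique $q$-periodic solution $w_r\in\mathbb C^+$. The number*
$$\alpha=\frac{2}{q\ln n}\sum_{r=1}^q\ln|1-p_rw_r|\tag{2.4}$$
*is continuous in $(\zeta_r)$, is smaller than $1$, and vanishes if $\zeta_r$ is constant.*

*Proof.* Adding $\beta_r$ gives a positive lower bound on the imaginary part, and when $p_r\ne0$ the map $M_r$ then gives a bounded set. Thus two periods of (2.3) map $\mathbb C^+$ into a compact subset of itself. The period map therefore has a unique fixed point in $\mathbb C^+$, which attracts exponentially and depends continuously on the data.

Next, $\operatorname{Im}w_r>n^{-1}|1-p_rw_r|^2\operatorname{Im}w_{r-1}$. Multiplying over a period gives $\alpha<1$. If $\zeta_r=\zeta$, then $w_r=1/(\lambda_r-\zeta)$ and $1-p_rw_r=w_r/w_{r-1}$, so the sum telescopes. ∎

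The next section assigns a number $\zeta_r(E)$ to every density allowed by (H). Formula (2.4) then defines $\alpha(E)$ in general.

## III. Convergence to the Cauchy Law

In this section all potentials have the same density $\rho$, one of the $\rho_r$. We write $f_r$ for the density of $g_B(E)$ when $B$ has radius $r$.

### A. Preliminaries

Attach points $w_{B'}\in\mathbb C^+$ to the balls of some radius $j$, and define $w_B$ for larger balls by the rule (2.1). Suppose that $f_j=\int\omega_w\,\tau(dw)$ for a finite signed measure $\tau$. By multilinearity, $f_r$ is the mixture of the $\omega_{w_B}$ with respect to the product of copies of $\tau$. Put
$$m(w)=(1+|w|^2)/\operatorname{Im}w ,$$
so that $m\ge2$ and $\omega_w\le m(w)\omega$. We call $\int m^a\,d|\tau|$ the moment of order $a$.

**Lemma III.1.** *(a) There is $C_0$, independent of $j$ and $B$, such that $m(w_B)$ is at most $C_0$ times the average of $m(w_{B'})$ over the balls $B'\subset B$ of radius $j$.*

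*(b) If $B$ has radius $r+1$ and $p_r\neq0$, then $m(w_B)\le C\prod m(w_{B'})^{1/2}$, the product being over the grandchildren of $B$.*

*Proof.* (a) For real $s$, the function $m_s(w)=|1-sw|^2/\operatorname{Im}w$ is convex, and $m_s\circ M_r=m_{s-p_r}$. So if $B$ has radius $r$, then $m_s(w_B)$ is at most the average of $m_{s-\lambda_r+\lambda_j}(w_{B'})$. Now use $m=(m_1+m_{-1})/2$, $m_s\le(1+s^2)m$ and the boundedness of $\lambda_r$.

(b) Let $R$ be the second largest value of $m$ among the grandchildren. It suffices to show $m(w_B)\le CR$. Write the values at the children as $w_i=M_r(u_i)$, where each $u_i$ is an average of $n$ values at grandchildren.

Every $u_i$ has $\operatorname{Im}u_i\ge1/(nR)$. At least one has $m(u_i)\le R$, and for that index $\operatorname{Im}w_i\ge c/R$. If $|w_i|>2/|p_r|$, then $|u_i|\le2/|p_r|$, and so
$$|w_i|^2/\operatorname{Im}w_i=|u_i|^2/\operatorname{Im}u_i\le CR .$$
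These bounds give $(1+\max_i|w_i|^2)/\sum_i\operatorname{Im}w_i\le CR$. Since $m\circ M_{r+1}\le Cm$, the claim follows. ∎

Consequently, a mixture with a finite moment of some positive order has a finite moment of any prescribed order from some later level on.

**Lemma III.2.** *For some $j$, the density $f_j$ is a mixture of Cauchy densities with respect to a probability measure whose first moment is bounded.*

*Proof.* *Step 1: two-sided bounds.* We have $f_0\le C\omega$. By (2.1), an upper or lower bound by a multiple of $\omega$ passes to the next level with a new constant.

For a lower bound, let $E\in\lambda_l+I$, where $l$ is the first index with that value of $\lambda_l$. At the constant potential $E-\lambda_l$, a ball of radius $s\le l$ has $1/g=\lambda_s-\lambda_l$, which is nonzero for $s<l$. So for $B$ of radius $l$, the function $1/g_B$ is smooth near this potential, vanishes there, and has partial derivatives $n^{-l}$. Its density is therefore bounded below near $0$. That is, $f_l(t)\ge c/t^2$ for large $|t|$. The convolution of two such densities is at least $c\omega$, so $f_{l+1}\ge c\omega$.

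*Step 2: a signed mixture.* Fix $r$ with $p_r\ne0$. Then $g_B=1/p_r-1/(p_r^2X)$ with $X=\hat g_B+1/p_r$. The density of $X$ is a convolution of at least two $L^2$ densities, so its Fourier transform is integrable. Van der Corput's second derivative test bounds $\int_{|t|\le R}e^{i\xi/t+i\xi't}dt$ by $CR^{3/2}|\xi|^{-1/2}$, uniformly in $\xi'$. Taking $R=|\xi|^{1/5}$, we obtain
$$|\mathbb E e^{i\xi/X}|\le CR^{-1}+CR^{3/2}|\xi|^{-1/2}\le C|\xi|^{-1/5}.$$

Let $f$ be the density of $\hat g$ at level $r+1$. By this decay and $f_r\in L^2$, we have $\int|\xi|^{2/5}|\mathcal Ff|^2\le C$. For $y\le1$, the function $h_y=f-\omega_{iy}*f$ thus satisfies $\|h_y\|_2\le Cy^{1/5}$, and also $|h_y|\le C\omega$. The identity
$$f=\omega_{2i}*f+\sum_{y=1,\,1/2,\,1/4,\dots}\omega_{iy}*h_y$$
represents $f$ as a signed mixture. Splitting the integral at $|t|=y^{-1/10}$ gives
$$\int m(t+iy)^{1/20}|h_y(t)|\,dt\le Cy^{-0.05}\,(y^{0.14}+y^{0.09}).$$
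So the moment of order $1/20$ is finite. By Lemma III.1, some $f_j\ge c\omega$ is a signed mixture with bounded third moment.

*Step 3: a positive mixture.* The map $Z(w)=(w-i)/(w+i)$ turns $\omega_w$ into the Poisson kernel of the disc at $Z(w)$, and $1-|Z(w)|\asymp1/m(w)$. On the circle, $f_j$ therefore becomes
$$1+\sum_{l\ge1}a_l\cos(l\vartheta+\vartheta_l)\ge c,\qquad 0\le a_l\le Cl^{-3}.$$
Write this as $F+\sum_{l>L}a_l\big(3+\cos(l\vartheta+\vartheta_l)\big)$. For large $L$, the trigonometric polynomial $F$ is at least $c/2$. It is then a positive mixture of Poisson kernels at a fixed radius smaller than $1$. Each function $3+\cos(l\vartheta+\vartheta_l)$ is a positive mixture of Poisson kernels at radius $3^{-1/l}$, where $m\le Cl$. The first moment is at most $C+C\sum la_l$. ∎

### B. Main Theorem

**Theorem III.1.** *There is a continuous function $\zeta:\mathcal I\to\mathbb C^+$ such that for all $r\ge0$*
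$$f_r\le C\omega,\qquad \|f_r-\omega_{1/(\lambda_r-\zeta(E))}\|_1\le Ce^{-cr}.$$

*Proof.* Take the $w_{B'}$ at level $j$ independent, with the law given by Lemma III.2. Then $f_r=\mathbb E\,\omega_{w_B}$. By Lemma III.1(a), $\mathbb E\,m(w_B)\le C_1$ at all levels, which gives the first bound.

Fix $s\ge12$. From now on, $B'$ denotes balls of a fixed radius at which $m(w_{B'})$ has a bounded moment of order $s$. Put $m_0=2C_0C_1$, which does not depend on $s$. For a ball of radius $l$, Lemma III.1(a) and the Marcinkiewicz–Zygmund inequality give $\mathbb P(m>m_0)\le C_sn^{-ls/2}$. So if $B$ has large radius $r$, then outside an event of probability $Cn^{-2r}$ all its sub-balls of radius at least $r/2$ have $m\le m_0$.

Give a child $B_i$ the weight $\operatorname{Im}w_{B_i}/\sum_{i'}\operatorname{Im}w_{B_{i'}}$. Let $t(B')$ be the product of the weights along the path from $B$ to $B'$. Then $\sum t(B')=1$. By the previous paragraph, $\|\max t(B')\|_{L^2}\le C_se^{-c_0r}$, with $c_0$ independent of $s$.

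The quantity $D(w,\tilde w)=|w-\tilde w|^2/(\operatorname{Im}w\operatorname{Im}\tilde w)$ is invariant under each $M_l$, and
$$|Z(w)-Z(\tilde w)|^2\le D(w,\tilde w)\le m(w)m(\tilde w).$$
If one input $w_{B'}$ is resampled, then (2.1) gives
$$D(w_B,\tilde w_B)=t(B')\,\tilde t(B')\,D(w_{B'},\tilde w_{B'}).$$
By the Efron–Stein inequality, the bound $2t\tilde t\le t^2+\tilde t^2$ and symmetry,
$$\operatorname{Var}Z(w_B)\le C\,\mathbb E\sum_{B'}t(B')^2m(w_{B'})\le C\|\max t(B')\|_{L^2}\,\|\max m(w_{B'})\|_{L^s}\le C_se^{-c_0r}n^{r/s}.$$
This is exponentially small when $s$ is large.

On $\{m\le m_0\}$, the distances $\|\omega_w-\omega_{\tilde w}\|_1$, $|w-\tilde w|$ and $|Z(w)-Z(\tilde w)|$ are comparable. So there are points $w_r^*$ in this set with $\|f_r-\omega_{w_r^*}\|_1\le Ce^{-cr}$. One step of (2.1) gives $|w^*_{r+1}-M_{r+1}(w_r^*)|\le Ce^{-cr}$. Hence $\lambda_r-1/w_r^*$ converges exponentially to some $\zeta\in\mathbb C^+$. Continuity follows because $\mathbb EZ(g_B(E))$ is continuous in $E$ and the bounds are locally uniform. ∎

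We write $\zeta_r(E)$ for the function attached to $\rho_r$. Then (2.3) and (2.4) define continuous functions $\beta_r$, $w_r$ and $\alpha$ on $\mathcal I$.

## IV. Growth of the Generalized Eigenfunctions

We return to the non-homogeneous model. Fix a site $x$. From now on $B_r$ is the ball of radius $r$ around $x$, and $\Sigma_r=B_r\setminus B_{r-1}$. Let $\mu$ be the spectral measure of $H$ at $\delta_x$, and let $\nu=\mathbb E\mu$.

### A. Preliminaries

We use four standard facts.

- **(F1)** The integral over $V_y\in\mathbb R$ of the spectral measure at $\delta_y$ is Lebesgue measure [17]. Hence the average of $\operatorname{Im}(H-z)^{-1}(y,y)$ over $V_y$ is bounded, and $\mathbb P(\operatorname{dist}(E,\operatorname{spec}H_B)\le\varepsilon)\le C|B|\varepsilon$.
- **(F2)** If $f$ maps $\mathbb C^+$ analytically into $\mathbb C^+$ or $\mathbb C^-$, then $\ln|f(\cdot+i0)/f(z)|$ has mean zero and a universally bounded fourth moment under $\omega_z$. This is M. Riesz's theorem applied to $\arg f$.
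- **(F3)** The ratio $(H-z)^{-1}(y,x)/(H-z)^{-1}(x,x)$ converges as $z=E+i\eta\to E$, for almost every $E$ with respect to the singular part of $\mu$. The limit is the density of $\langle\delta_y,1_{dE}(H)\delta_x\rangle$ with respect to $\mu$. This is Poltoratskii's theorem; see [6].
- **(F4)** Sums of martingale differences with bounded fourth moments satisfy the invariance principle if their conditional variances satisfy a weak law of large numbers [5].

Let $z=E+i\eta$ and $u=(H-z)^{-1}\delta_x$. Let $s_r$ be the mean of $u$ on $B_r$, and let $a_r$ be the constant value of $\sum_{l>r}p_l\Pi_lu$ on $B_{r+1}$. Then
$$(H_{B_r}-z)u=\delta_x-a_r\mathbf 1\ \text{ on }B_r,\qquad u=-a_r(H_B-z)^{-1}\mathbf 1\ \text{ on }B,\tag{4.1}$$
where $B$ is any of the $n-1$ balls of radius $r$ that form $\Sigma_{r+1}$. Let $b_{r+1}$ be the sum of $g_B$ over these balls. We get
$$a_{r-1}=a_r+p_rs_r,\qquad s_{r-1}=ns_r+a_{r-1}b_r .$$
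Pairing the first equation of (4.1) with $u$, and using $\operatorname{Im}u(x)=\eta\|u\|^2$, gives
$$\eta\|1_{B_r^c}u\|^2=n^r\operatorname{Im}(\bar a_rs_r).\tag{4.2}$$

The left side is positive. Otherwise $a_l=0$ for all $l\ge r$, and then $s_r=0$ because some later $p_l$ is nonzero. The recursion would give $a_0=s_0=0$, contradicting $(V_x-z)s_0=1-a_0$.

Thus $Y_r=s_r/a_r$ maps $\mathbb C^+$ into itself, and
$$Y_{r-1}=nM_r(Y_r)+b_r,\qquad \frac{a_r}{u(x)}=\frac1{Y_0}\prod_{l=1}^r\frac1{1+p_lY_l},\qquad u(x)=\frac1{V_x-v(z)},\tag{4.3}$$
where $v(z)=z-1/Y_0$. The equation outside $B_r$ involves $u|_{B_r}$ only through $s_r$. Therefore $Y_r$ is measurable with respect to $\mathcal F_r=\sigma(V_y:y\notin B_r)$, and $\chi=u/u(x)$ does not depend on $V_x$.

For almost every $E$, almost surely, all these functions have finite boundary values and the denominators in (4.3) are nonzero. At such $E$ define
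$$S_r=2r\ln n-2\ln|Y_0|-2\sum_{l=1}^r\ln|1+p_lY_l| .$$
With a prime denoting the derivative in $E$, (4.1) gives
$$\|1_{\Sigma_{r+1}}\chi_E\|^2=e^{S_r}\,n^{-r}b_{r+1}'(E).\tag{4.4}$$

Finally, let $\mathbb Q$ be the law of $(E,(V_y)_{y\ne x})$ when $V$ is sampled first and $E$ is then sampled from $\mu$. By (F1),
$$\mathbb Q\le C\,dE\otimes\mathbb P.\tag{4.5}$$
In particular $\nu(\mathcal I)=1$.

### B. Main Theorems

**Theorem IV.1.** *The following hold for almost every $E\in\mathcal I$.*

*(a) Almost surely $S_r/r\to\alpha\ln n$. Moreover, for $r>l\ge d(0,x)$,*
$$\mathbb E|S_r-S_l-(r-l)\alpha\ln n|\le C\sqrt{r-l},\qquad\mathbb P(|Y_l|>t)\le C/t .$$

*(b) Almost surely all $Y_r$ are real.*

*(c) The processes $k^{-1/2}(S_{\lfloor tk\rfloor}-tk\alpha\ln n)$ converge in law to $\sigma W_t$, where $W$ is a Brownian motion and $\sigma=\sigma(E)>0$. This remains true under any probability measure that is absolutely continuous with respect to $\mathbb P$.*

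*Proof.* (a) For $r>d(0,x)$, the set $\Sigma_r$ is homogeneous with density $\rho_r$. By Theorem III.1, the density of $b_r$ is at most $C\omega_{\beta_r}$ and is within $Ce^{-cr}$ of $\omega_{\beta_r}$ in $L^1$. Also, $b_r$ is independent of $\mathcal F_r$.

Let $j$ be the first index after $l$ with $p_j\ne0$. Since $b_{j+1}$ has a bounded density, $\mathbb P(|M_j(Y_j)|>t)\le C/t$. As $Y_l$ is a fixed linear combination of $M_j(Y_j),b_{l+1},\dots,b_j$, the tail bound follows.

Put $c_r=nM_r(Y_r)+w_{r-1}\in\mathbb C^+$ and
$$\xi_r=\ln\Big|\frac{b_r+c_r}{\beta_r+c_r}\Big| .$$
By (4.3) and (2.3),
$$b_r+c_r=Y_{r-1}+w_{r-1},\qquad \beta_r+c_r=\frac{n(Y_r+w_r)}{(1+p_rY_r)(1-p_rw_r)}.$$
Hence
$$S_r-S_{r-1}=2\ln|1-p_rw_r|-2\xi_r+2\ln\frac{|Y_{r-1}+w_{r-1}|}{|Y_r+w_r|}.\tag{4.6}$$
The first term has mean $\alpha\ln n$ over a period. The last term telescopes, and $\ln|Y_r+w_r|$ has uniformly exponential tails.

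Suppose for a moment that $b_r$ had law $\omega_{\beta_r}$. By (F2), conditionally on $\mathcal F_r$, the variable $\xi_r$ would have mean zero, a bounded fourth moment and a variance $v_r(Y_r)>0$. The functions $v_r$ are bounded and periodic in $r$. Under the true law the fourth moment is still bounded, and by Cauchy–Schwarz the first two moments change by $O(e^{-cr})$.

So, up to summable errors, the $\xi_r$ are martingale differences when read with decreasing index. The second moment of their sum gives the $L^1$ bound. The fourth moment and Borel–Cantelli give the almost sure limit.

(b) At real energies the $b_r$ are real, so $\operatorname{Im}Y_l=n^{l-r}e^{S_r-S_l}\operatorname{Im}Y_r$. Since $\alpha<1$, the right side tends to zero in probability as $r\to\infty$.

(c) Condition on $\mathcal F_l$ with $l>r$. At a cost $Ce^{-cr}$ in total variation, replace $b_{r+1},\dots,b_l$ by Cauchy variables. As $Y_l$ is real, $Y_r$ becomes Cauchy with parameter $\Phi_{r+1}\circ\dots\circ\Phi_l(Y_l)$, where $\Phi_j=nM_j+\beta_j$. As in Proposition II.1, this parameter approaches a periodic orbit in $\mathbb C^+$ exponentially fast, uniformly in $Y_l$. Thus
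$$\mathbb E[v_r(Y_r)\mid\mathcal F_l]=\bar v_r+O(e^{-cr}+e^{-c(l-r)})$$
for a positive periodic sequence $\bar v_r$.

The conditional variances therefore obey a law of large numbers in $L^2$. Now (F4), (4.6) and the invariance of Brownian motion under time reversal give the convergence.

For the last assertion, approximate the density of the new measure in $L^1$ by a function of $V|_{B_l}$. Such a function is independent of $(S_r-S_l)_{r\ge l}$. ∎

We next control the remaining factor in (4.4).

**Proposition IV.1.** *For almost every $E\in\mathcal I$, almost surely, $\ln(n^{-r}b'_{r+1}(E))=o(\sqrt r)$.*

*Proof.* Fix $E$. By Borel–Cantelli, it suffices to prove summable tail bounds for $g=g_B(E)$, where $B$ is a homogeneous ball of radius $r$. Let $\rho$ be its density and $N=n^r$. Write $\partial_yg=|\partial g/\partial V_y|$, so that $g'=\sum_y\partial_yg$.

*Upper bound.* Since $g$ is a Möbius function of $V_y$, we have $\mathbb E[\partial_yg;|g|\le s]\le Cs$. Also $\mathbb P(|g|>s)\le C/s$. Taking $s=\sqrt t$ gives
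$$\mathbb P(g'>Nt)\le Ct^{-1/2}.\tag{4.7}$$

*A lower bound with small probability.* Regard $B$ as the ball $B_r$ of the infinite model with constant density $\rho$. For that model $\alpha=0$. Fix $\varepsilon>0$ and let
$$G=\{e^{-\varepsilon\sqrt r}\le g'/N\le e^{3\varepsilon\sqrt r}\}.$$
All sites of $B$ are equivalent, so
$$\mathbb P(G)=N\,\mathbb E[\partial_xg/g';G]\ge e^{-3\varepsilon\sqrt r}\,\mathbb E[\partial_xg;G].$$
In the last expectation, change variables from $V_x$ to $g$. The Jacobian cancels the factor $\partial_xg$. The variable $-Y_r$ is independent of $V|_B$ and has a bounded density. By (2.1) and (4.3), $g=-Y_r$ exactly when $V_x=v(E)$. Therefore
$$\mathbb E[\partial_xg;G]\ge c\,\mathbb E\big[\rho(v(E));\ G\text{ holds at }V_x=v(E)\big].\tag{4.8}$$
The same change of variables shows that $\mathbb E\rho(v(E))>0$, because $f_r>0$ almost everywhere for large $r$.

At $V_x=v(E)$, the vector $\chi|_B$ is proportional to $(H_B-E)^{-1}\mathbf 1$. Together with the chain rule in (2.1), this gives
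$$\partial_xg=Ne^{-S_r},\qquad g'=Ne^{-S_r}\|1_B\chi\|^2 .$$
By (4.7), with probability $1-O(1/r)$ we have $b'_{l+1}\le n^lr^4$ for all $l<r$. If also $\max_{l\le r}|S_l|\le\varepsilon\sqrt r$, then (4.4) gives
$$1\le\|1_B\chi\|^2\le1+r^5e^{\varepsilon\sqrt r},$$
so $G$ holds for large $r$. By Theorem IV.1(c), the right side of (4.8) stays bounded below. Thus, for large $r$,
$$\mathbb P(g'\ge Ne^{-\varepsilon\sqrt r})\ge e^{-4\varepsilon\sqrt r}.\tag{4.9}$$

*Amplification.* Let $h=\lceil5\varepsilon\sqrt r/\ln n\rceil$. The ball $B$ contains $n^h$ independent balls $B'$ of radius $r-h$. By (4.9), except with probability $\exp(-e^{\varepsilon\sqrt r})$, one of them has $g'_{B'}\ge n^{r-h}e^{-\varepsilon\sqrt r}$.

All terms in the chain rule are positive. So $g'\ge n^{-h}D^{-2}g'_{B'}$, where $D$ is the product of $|1+p_l\hat g_l|$ over the $h$ ancestors of $B'$. Along this path, let $\tilde b_l$ be the sum of $g$ over the other children of the ancestor of radius $l$. Then
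$$|1+p_l\hat g_l|(1+|g_l|)\le C(1+|g_{l-1}|)(1+|\tilde b_l|).$$
Telescoping and independence give $\mathbb ED^{1/2}\le C^h$. Hence, except with probability $n^{-h}$, we have $D\le e^{C'h}$ for every $B'$.

It follows that $g'\ge Ne^{-C''\varepsilon\sqrt r}$ outside events whose probabilities are summable in $r$. The constant $C''$ does not depend on $\varepsilon$. ∎

**Theorem IV.2.** *Almost surely $\mu$ is singular, and for every bounded Borel function $f$*
$$(f(H)\delta_x)(y)=\int f(E)\chi_E(y)\,\mu(dE).\tag{4.10}$$
*Moreover, $\mathbb Q$-almost surely,*
$$\ln\|1_{\Sigma_{r+1}}\chi_E\|^2=S_r+o(\sqrt r).\tag{4.11}$$

*Proof.* By Theorem IV.1(b) and (4.3), the boundary values of $u(x)$ are real almost everywhere on $\mathcal I$. So $\mu$ is singular, and (F3) gives (4.10). Equation (4.11) follows from (4.4), (4.5) and Proposition IV.1. ∎

By (4.5), the law of large numbers and the invariance principle for $S_r$ also hold under $\mathbb Q$, conditionally on $E$. By (4.10), $\int_A\|1_\Lambda\chi_E\|^2d\mu$ is the trace of $1_\Lambda1_A(H)P$, where $P$ projects onto the cyclic subspace of $\delta_x$.

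## V. Transport and Spectral Type

For $\psi\in\ell^2(\mathbb X)$ and $\Lambda\subset\mathbb X$, put
$$P_T(\psi,\Lambda)=\frac1T\int_0^T\|1_\Lambda e^{-itH}\psi\|^2dt .$$

**Theorem V.1.** *Assume (H). Let $x\in\mathbb X$, let $D\subset\mathbb R$ be a Borel set, and let $\psi=1_D(H)\delta_x$. For $0<\theta<1$,*
$$\lim_{T\to\infty}\mathbb E\,P_T\big(\psi,[0,T^\theta]\big)=\nu(D\cap\{\alpha<0\})+\frac2\pi\arcsin\sqrt\theta\;\nu(D\cap\{\alpha=0\}).$$
*For $\theta>1$ the limit is the total mass $\nu(D)$.*

**Theorem V.2.** *Assume (H). Almost surely, the spectral measure $\mu$ of every $\delta_x$ is pure point on $\{\alpha<0\}$ and purely singular continuous on $\{\alpha\ge0\}$. For $\mu$-almost every $E$,*
$$\liminf_{\varepsilon\downarrow0}\frac{\ln\mu([E-\varepsilon,E+\varepsilon])}{\ln\varepsilon}=\max\{\alpha(E),0\}.$$

Let $k=\lfloor\log_nT\rfloor$ and $k^+=k+\lceil\sqrt k\rceil$. Partition $\mathbb R$ into intervals $J$ of length $n^{-k}$, and let $J_k(E)$ be the one containing $E$. Put
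$$\tau_k(E)=\int_{J_k(E)}\|1_{B_k}\chi_{E'}\|^2\mu(dE').$$

**Lemma V.1.** *(a) For every Borel set $A$ and finite set $\Lambda$,*
$$P_T(1_A(H)\delta_x,\Lambda)\le C\sum_J\mu(A\cap J)\int_{A\cap J}\|1_\Lambda\chi_E\|^2d\mu .$$

*(b) $\mathbb Q$-almost surely, $\tau_k\le k^2$ for all large $k$.*

*Proof.* (a) Majorize $1_{[0,1]}(t/T)$ using a nonnegative integrable function whose Fourier transform is supported in $[-1,1]$, and insert (4.10). Only energies in equal or adjacent intervals interact. This gives the bound $C\sum_J\big(\int_{A\cap J}\|1_\Lambda\chi_E\|\,d\mu\big)^2$. Now apply Cauchy–Schwarz.

(b) With $\eta=n^{-k}$,
$$\tau_k(E)\le2\eta\operatorname{Im}\operatorname{Tr}\big[1_{B_k}(H-E-i\eta)^{-1}\big].$$
Resampling $V_x$ changes the resolvent by a rank-one operator of norm at most $2/\eta$. So it changes the right side by at most $4$. By (4.5) and (F1), the $\mathbb Q$-integral of $\tau_k$ over a bounded set of energies is bounded uniformly in $k$. Markov's inequality and Borel–Cantelli finish the proof. ∎

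**Proposition V.1.** *For $\psi=1_D(H)\delta_x$, we have $\mathbb E\,P_T(\psi,B_{k^+}^c)\to0$.*

*Proof.* Linear combinations of the functions $e^{-itE}$ are dense in $L^2(\nu)$, and a fixed time shift changes $P_T$ by $O(1/T)$. So we may take $\psi=\delta_x$. With $z=E+i\eta$ and $\eta=1/T$, Parseval's identity gives
$$P_T(\delta_x,B_{k^+}^c)\le C\int R(z)\operatorname{Im}u(x)\,dE,\qquad R=\|1_{B_{k^+}^c}u\|^2/\|u\|^2\le1 .$$
The measures $\pi^{-1}\mathbb E\operatorname{Im}u(x)\,dE$ converge weakly to $\nu$, so it suffices to integrate over a compact subset of $\mathcal I$. The ratio $R$ does not depend on $V_x$. By (F1), it is then enough to show that $R(z)\to0$ in probability for almost every $E$.

Compare (4.2) at the radii $k^+$ and $k$, and use $\operatorname{Im}Y_k\ge\operatorname{Im}b_{k+1}$. This gives
$$R(z)\le\frac{e^{L(z)}}{\operatorname{Im}b_{k+1}(z)},\qquad L=\ln|Y_{k^+}|+\sum_{k<r\le k^+}\ln\frac n{|1+p_rY_r|^2}.$$

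Let $h=k^+-k$, and let $\tilde\omega$ be $\omega_z$ conditioned on $|E'-E|\le\sqrt\eta$. The discarded set has measure $O(\sqrt\eta)$. Applying (F2) and Cauchy–Schwarz to each term of $L$, we find
$$L(z)\le\int L(E')\,\tilde\omega(dE')+Ch\eta^{1/4}.$$
At real energies, $L=\ln|Y_{k^+}|+S_{k^+}-S_k-h\ln n$. Since $\alpha$ is continuous and smaller than $1$, Theorem IV.1(a) gives $\mathbb E(L(E')+2ch)_+\le C\sqrt h$ for almost every $E'$ near $E$. Hence $L(z)\le-c\sqrt k$ with probability tending to one.

By (F1), with probability $1-O(1/k)$ none of the balls forming $\Sigma_{k+1}$ has an eigenvalue within $\eta/k$ of $E$. On this event, the spectral theorem and Proposition IV.1 give
$$\operatorname{Im}b_{k+1}(z)\ge\frac{\eta\,b'_{k+1}(E)}{1+k^2}=e^{-o(\sqrt k)}.$$
Thus $R(z)\to0$ in probability. ∎

*Proof of Theorem V.1.* For $\theta>1$ we have $B_{k^+}\subset[0,T^\theta]$ when $T$ is large, so Proposition V.1 applies.

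Let $\theta<1$, and call the asserted limit $a$. Put $\Lambda_1=[0,T^\theta]\cap\mathbb X$ and $\Lambda_2=B_{k^+}\setminus\Lambda_1$. For $i=1,2$, define the random set of energies at which $\Lambda_i$ is negligible:
$$A_i=\big\{E:\ \|1_{\Lambda_i}\chi_E\|^2\le k^{-3}\|1_{B_k}\chi_E\|^2,\ \ \tau_k(E)\le k^2\big\}.$$
By Lemma V.1(a), $P_T(1_{D\cap A_i}(H)\delta_x,\Lambda_i)\le C/k$. The triangle inequality then gives
$$\big(\mathbb E\,P_T(\psi,\Lambda_i)\big)^{1/2}\le\mathbb Q(E\in D\setminus A_i)^{1/2}+Ck^{-1/2}.\tag{5.1}$$

We evaluate the right side conditionally on $E$, using (4.11), Theorem IV.1 and Lemma V.1(b).

- If $\alpha(E)<0$, then eventually $E\in A_2$.
- If $\alpha(E)>0$, then eventually $E\in A_1$.
- If $\alpha(E)=0$, take the logarithms of the masses of $\chi_E$ on $\Lambda_1$, $\Lambda_2$ and $B_k$. After division by $\sigma\sqrt k$, they converge jointly to the maxima of $W$ on $[0,\theta]$, $[\theta,1]$ and $[0,1]$. The first two maxima differ almost surely. By Lévy's arcsine law, the first is the larger with probability $\frac2\pi\arcsin\sqrt\theta$.

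Hence (5.1) yields
$$\limsup\mathbb E\,P_T(\psi,\Lambda_1)\le a,\qquad\limsup\mathbb E\,P_T(\psi,\Lambda_2)\le\nu(D)-a .$$
By Proposition V.1, the sum of the two expectations tends to $\nu(D)$. Both therefore converge to their upper bounds. ∎

*Proof of Theorem V.2.* Since $\mathbb X$ is countable, we may fix $x$. We already know that $\mu$ is singular.

On $\{\alpha<0\}$, (4.11) gives $\chi_E\in\ell^2$ for $\mu$-almost every $E$. For $A=\{\|\chi_E\|\le R\}$, the projection $1_A(H)P$ has finite trace. So $\mu|_A$ is atomic for every $R$.

On $\{\alpha\ge0\}$, we have $\|\chi_E\|=\infty$ almost surely under $\mathbb Q$. This follows from the law of large numbers if $\alpha>0$, and from the invariance principle if $\alpha=0$. At an atom, $\chi_E=1_{\{E\}}(H)\delta_x/\mu(\{E\})$ would lie in $\ell^2$. So there are no atoms.

For the dimension, note that $k^{-1}\log_n\|1_{B_k}\chi_E\|^2\to\max\{\alpha,0\}$. Consider the two inequalities
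$$\mu(J_k(E))\|1_{B_k}\chi_E\|^2\le k^2\tau_k(E),\qquad\mu([E-n^{-k},E+n^{-k}])\le k^2\mu(J_k(E)).$$
The first fails on a set of $\mu$-measure at most $k^{-2}$, by Markov's inequality inside each $J$. The second fails on a set of measure at most $k^{-2}\sum_J\mu(3J)\le3k^{-2}$. By Borel–Cantelli and Lemma V.1(b), eventually
$$\mu([E-n^{-k},E+n^{-k}])\le k^6\|1_{B_k}\chi_E\|^{-2}.$$
So the lower limit is at least $\max\{\alpha,0\}$.

Conversely, take $T=n^k$ and
$$A=\{E:\mu(J_k(E))\|1_{B_{k^+}}\chi_E\|^2\le1/k\}.$$
Lemma V.1(a) gives $P_T(1_A(H)\delta_x,B_{k^+})\le C/k$. With $\psi_t=e^{-itH}\delta_x$, we have
$$\mu(A)=\langle\psi_t,1_A(H)\psi_t\rangle\le\|1_{B_{k^+}}1_A(H)\psi_t\|+\|1_{B_{k^+}^c}\psi_t\|.$$
Averaging over time and disorder and using Proposition V.1, we get $\mathbb Q(E\in A)\to0$. So $\mathbb Q$-almost surely, $\mu(J_k(E))>k^{-1}\|1_{B_{k^+}}\chi_E\|^{-2}$ for infinitely many $k$. This gives the reverse inequality. ∎

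We add three comments on the scope of these theorems.

- Hypothesis (H) excludes the summable couplings of [9–11, 18]. Periodicity with some $p_r\ne0$ is what gives the walk $S_r$ a variance that grows linearly.
- The arcsine law is proved for the average over time and disorder. We do not claim it for a single realization.
- Theorem V.2 identifies the lower local dimension, which is the one that determines Hausdorff dimension.

## VI. The Hierarchical Anderson Model with Alternating Couplings

We first record the homogeneous case. It contains the model of [15], with uniform or Cauchy disorder of any strength.

**Theorem VI.1.** *Assume (H), with identically distributed potentials. Then, for $0<\theta<1$,*
$$\lim_{T\to\infty}\frac1T\int_0^T\sum_{y\le T^\theta}\mathbb E|\langle\delta_y,e^{-itH}\delta_0\rangle|^2dt=\frac2\pi\arcsin\sqrt\theta .$$

This follows from Theorem V.1, since $\alpha\equiv0$ by Proposition II.1. The next theorem shows that an arbitrarily small inhomogeneity can change the picture.

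**Theorem VI.2.** *Let $n=2$ and $p_r=(-1)^{r-1}$. Let $V_y$ be centred Cauchy, of width $\Gamma_1>0$ if $d(0,y)$ is odd and $\Gamma_2>0$ if it is even. Then*
$$\cosh\big((1-\alpha(E))\ln2\big)=\frac{|1+\kappa|+|9+\kappa|}{8},\qquad\kappa=\frac{i(\Gamma_1-\Gamma_2)}{(E+i\Gamma_1)(E-1+i\Gamma_2)}.\tag{6.1}$$
*The spectrum is almost surely $\mathbb R$. If $\Gamma_1>\Gamma_2$, then $\alpha$ has finitely many zeros, is positive near $-\infty$ and is negative near $+\infty$. If $\Gamma_1<\Gamma_2$, the same holds with the signs reversed. In both cases there is a mobility edge between pure point spectrum and singular continuous spectrum of positive dimension, and the latter has transport exponent $1$ in the sense of Theorem V.1.*

### A. Proof of Theorem VI.2

By (2.2), $\zeta_r=E+i\Gamma_r$, $\beta_1=-1/\zeta_1$ and $\beta_2=1/(1-\zeta_2)$. Write $w_r=N_r/D_r$. The recursion (2.3) then acts on $(N,D)$ through the matrices
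$$\mathsf A_r=\begin{pmatrix}1/2&\beta_r/2\\p_r/2&1+p_r\beta_r/2\end{pmatrix},$$
and $1-p_rw_r=D_{r-1}/D_r$. So the periodic solution belongs to an eigenvalue $\ell$ of $\mathsf A_2\mathsf A_1$ with $|\ell|=2^{-\alpha}$. This product has determinant $1/4$ and trace
$$\ell+\frac1{4\ell}=\frac{5+\beta_1-\beta_2-\beta_1\beta_2}{4}=\frac{5+\kappa}4 .$$
The sum of the distances from $\ell+1/(4\ell)$ to $1$ and to $-1$ equals $2|\ell|+1/(2|\ell|)$. This proves (6.1).

As $|E|\to\infty$,
$$|1+\kappa|+|9+\kappa|=10+2\operatorname{Re}\kappa+O(|\kappa|^2)=10+2(\Gamma_1^2-\Gamma_2^2)E^{-3}+O(E^{-4}).$$
Since $\cosh\ln2=10/8$ and $\alpha<1$, this gives the signs of $\alpha$ at $\pm\infty$. The equation $\alpha=0$ says that the rational function $\kappa(E)$ lies on a fixed ellipse. It does not hold identically, so it has finitely many solutions.

Finally, $\Delta(\delta_{2y}-\delta_{2y+1})=0$ for every $y$. Almost surely, every open interval contains both $V_{2y}$ and $V_{2y+1}$ for some $y$. Hence the spectrum is $\mathbb R$, and Theorems V.1 and V.2 give the remaining assertions. ∎
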